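# Minimax registration of overlapping images: how the Lie group determines the drift of a mosaic

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the registration of $(n+1)^d$ noisy images of an unknown scene when the images lie near a regular grid and only nearby ones overlap. The deformations belong to a Lie group generated by a graded, finite dimensional algebra of polynomial vector fields that contains the translations. Rigid motions, similarities, affine maps and homographies are examples. The scene is assumed to be smooth and textured, neighbouring images differ by small deformations, and the noise level $\epsilon$ is polynomially small in $n$. For $d\le3$ we show that the minimax squared error for the positions of the images depends on the group through one integer, the order $\kappa$ of the differential equations that define its Lie algebra. This error is of order $\epsilon^2n^{2\kappa-d}$, $\epsilon^2\log n$ or $\epsilon^2$, according as $2\kappa>d$, $2\kappa=d$ or $2\kappa<d$. In the plane this gives $\epsilon^2\log n$ for rigid motions and $\epsilon^2n^2$ for similarities and homographies, whenever $\epsilon\le n^{-\alpha}$ for some fixed $\alpha>0$. The optimal estimator is a multiscale holomorphic function of the data, to which imaginary noise is added in order to cancel the bias.

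**Keywords** Image registration · Lie group · Semiparametric estimation · Minimax rate · Prolongation · Korn inequality · White noise model

**Mathematics Subject Classification** Primary 62C20 · Secondary 62H35, 62G05

## 1 Introduction

A large scene is often recorded as many small overlapping pictures, as in microscopy, aerial surveying or endoscopy. To assemble them, one estimates the deformations between neighbouring pictures, with no reference image to rely on. The local errors accumulate and bend the resulting mosaic, a phenomenon known as drift. The deformations are usually modelled by a Lie group, and it is natural to ask how much drift is unavoidable for a given group.

Bigot, Loubes and Vimond [5] set up the semiparametric theory of registration on compact Lie groups, extending work on shifted curves [9]. They observe a fixed number of complete copies of an unknown template in white noise of level $\epsilon\to0$. One of their aims is to understand how the geometry of the group affects estimation. In their model the rate is $\epsilon$ for every group, and the geometry appears only in the asymptotic covariance. They also note that real images overlap only in part, and they examine this situation by simulation [5, Sect. 6.2]. We shall see that with many partially overlapping images the group determines the rate itself.

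Let $\Lambda=\{0,\dots,n\}^d$, and let $\Omega_j$ be a window of fixed size around $j\in\Lambda$. We consider the model

$$dY_j(y)=f(g_j\cdot y)\,dy+\epsilon\,dW_j(y),\qquad y\in\Omega_j,\quad j\in\Lambda. \tag{1.1}$$

The $W_j$ are independent Brownian sheets, the scene $f$ is an unknown function, and the $g_j$ are unknown elements of a group $G$. The parameters of interest are the positions $x_j=g_j\cdot j$ of the images in the scene.

The accuracy of linearized versions of this problem has long been studied. Photogrammetrists computed the covariance of least squares adjustments of large blocks of images, in particular for planar similarities. They found that it depends strongly on the ground control [3,8,10,11]. For translations the synchronization problem is linear, and the variance is an effective resistance of order $n$, $\log n$ or $1$ in dimension $1$, $2$ or $3$ [4]. Cramér–Rao bounds are known for rotations [6] and for the alignment of complete translated images [2]. Abbe et al. [1] study weak recovery on grids for compact groups, assuming that the measured group differences are unbiased up to a common scalar factor. Maximum likelihood for mosaics is proposed in [14]. To our knowledge, no error law covering general groups has been given, and no minimax rate is known for model (1.1).

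Our main contribution is such a law. We attach to $G$ an integer $\kappa$, which is computed from its Lie algebra by linear algebra (Definition 2.1), and we put

$$\rho(n)=\begin{cases}n^{2\kappa-d}&\text{if }2\kappa>d,\\ \log n&\text{if }2\kappa=d,\\ 1&\text{if }2\kappa<d,\end{cases}\qquad\qquad \nu=\max(\kappa-1-d/2,\,0). \tag{1.2}$$

Let $d\le3$, and make the assumptions of Sect. 2 on the group, the layout and the scene. We prove that the minimax squared error for the worst placed image is of exact order $\epsilon^2\rho(n)$, provided that $\epsilon\le n^{-\nu-\alpha}$ for some fixed $\alpha>0$. Table 1 lists the usual groups. Rotations alone and zooms alone give logarithmic drift in the plane, whereas the two together give as much drift as the full projective group.

**Table 1** Order of the minimax risk. One has $\nu=0$ in every case except the planar Möbius group, for which $\nu=1$

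| Group | $d=2$ | $d=3$ |
|---|---|---|
| Translations; rigid motions; translations and zooms | $\epsilon^2\log n$ ($\kappa=1$) | $\epsilon^2$ ($\kappa=1$) |
| Similarities; affine maps; homographies | $\epsilon^2n^2$ ($\kappa=2$) | $\epsilon^2n$ ($\kappa=2$) |
| Möbius maps | $\epsilon^2n^4$ ($\kappa=3$) | $\epsilon^2$ ($\kappa=1$) |

The main obstacle is that the model cannot be linearized, since the number of images may be an arbitrarily large power of $1/\epsilon$. Heuristically, each local match has a bias of order $\epsilon^2$ that depends on the unknown scene and need not average out. Integrated $\kappa$ times across the mosaic, it gives a displacement $\epsilon^2n^\kappa$, which can be far larger than $\epsilon\rho(n)^{1/2}$. This is an incidental parameter effect in the sense of Neyman and Scott [13].

To remove it we use an idea of Stefanski [17] from measurement error models: adding imaginary Gaussian noise to the argument of an entire function cancels the bias caused by real Gaussian noise. Our estimator is holomorphic only on an implicitly defined domain of very large dimension. We therefore follow it along a complex Brownian motion, and show by a martingale argument that the motion stays in this domain.

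Section 2 describes the model and Sect. 3 constructs the estimator. Its rate of convergence is given in Sect. 4. Section 5 contains the lower bound and the examples, and Sect. 6 lists what remains open. The proofs are in the Appendix.

## 2 A mosaic model on Lie groups

### 2.1 The group and its order

Let $\mathcal P_k$ be the space of homogeneous polynomial vector fields of degree $k$ on $\mathbb R^d$. We fix a Lie algebra of vector fields

$$\mathfrak g=\mathfrak g_0\oplus\dots\oplus\mathfrak g_q,\qquad \mathfrak g_0=\mathcal P_0,\quad \mathfrak g_k\subset\mathcal P_k,$$

and set $\mathfrak g_k=0$ for $k>q$. It is stable under differentiation, translations and dilations. For $k\ge1$, the prolongation of $\mathfrak g_{k-1}$ (see [15]) is

$$\mathfrak g_k^+=\{v\in\mathcal P_k:\ \partial_iv\in\mathfrak g_{k-1}\text{ for }i=1,\dots,d\}\supset\mathfrak g_k .$$

**Definition 2.1** The *order* of $\mathfrak g$ is $\kappa=\max\{k\ge1:\mathfrak g_k^+\ne\mathfrak g_k\}$.

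Since $\mathfrak g$ is finite dimensional, $\kappa$ exists and $1\le\kappa\le q+1$. It is the highest order at which membership of $\mathfrak g$ imposes a differential equation that does not follow from those of lower order.

Homographies have poles, so the group can act only locally. Let $\tilde{\mathfrak g}$ be the complex span of $\mathfrak g$ and of the field $y\mapsto y$. The flow of $v\in\mathfrak g_{\mathbb C}$ acts linearly on $\tilde{\mathfrak g}$ by push-forward, and we write $\exp(v)$ for this action at time one. The representation of $\mathfrak g_{\mathbb C}$ obtained in this way is faithful, because a field commuting with the constants and with $y\mapsto y$ is zero. Let $G\subset G_{\mathbb C}$ be the groups generated by $\exp\mathfrak g$ and $\exp\mathfrak g_{\mathbb C}$, and write $g_*v$ for their action on fields.

We put $g\cdot y=y'$ if $g_*$ maps the fields vanishing at $y$ onto the fields vanishing at $y'$. There is at most one such $y'\in\mathbb C^d$. This partial action respects products, and agrees with the flows where they exist. The translation by $p$ is denoted by $\tau_p$.

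The size of a polynomial field at the point $y$ and at the scale $s$ is measured by

$$|v|_{y,s}^2=\sum_\beta s^{2|\beta|-2}|\partial^\beta v(y)|^2 .$$

This family of norms is invariant under translations and dilations. The following facts therefore hold with uniform constants, for fields of degree at most $q+1$.

**(F1)** If $b\ge2$ and $|y-y'|\le Cbs$, then $|v|_{y',s}\le b^{C'}|v|_{y,s}$.

**(F2)** Let $I$ be a box of lattice points in $B(y,Cs)$ that contains a cube of side $s/2\ge q+1$. Then $s|v|_{y,s}\asymp(|I|^{-1}\sum_{j\in I}|v(j)|^2)^{1/2}$. This remains true if each point is moved in $\mathbb C^d$ by at most $cs$, with $c$ small.

**(F3)** A product of exponentials of fields of $\mathfrak g_{\mathbb C}$ whose norms $|\cdot|_{y,s}$ have a small sum $\lambda$ equals $\exp(w)$, with $|w|_{y,s}\le C\lambda$. The field $w$ depends holomorphically on the factors.

**(F4)** Let $w\in\mathfrak g_{\mathbb C}$ with $|w|_{y,S}\le\lambda$ small, and let $|y'-y|\le CS$. Then $\exp(w)=\tau_p\exp(w')$, where $|p|\le C'\lambda S$, $w'(y')=0$, and $|w'|_{y',s}\le C'\lambda$ for all $s\le S$.

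Here (F1) is Taylor's formula, (F2) follows from unisolvence and the convergence of Riemann sums, and (F3) is the Campbell–Hausdorff formula. For (F4), apply the inverse function theorem at scale $S$, and note that $|w'|_{y',s}$ is nondecreasing in $s$ when $w'(y')=0$.

### 2.2 The parameter set

Fix $\omega\in(1/2,1]$ and let $\Omega_j=j+(-\omega,\omega)^d$. To simplify the indexing, $n$ is a power of two. For $\delta>0$, let $\Theta_n(\delta)$ be the set of families $g_j=\tau_{x_j-j}\exp(w_j)$, with $x_j\in\mathbb R^d$ and $w_j\in\mathfrak g$, such that

$$w_j(j)=0,\qquad |w_j|_{j,1}\le\delta,\qquad |(x_j-x_i)-(j-i)|\le\delta\quad\text{when }|i-j|=1, \tag{2.1}$$

and

$$\sum_{j\in\Lambda}(x_j-j)\cdot v(j)=0\qquad\text{for all }v\in\mathfrak g. \tag{2.2}$$

Condition (2.1) allows displacements $x_j-j$ of order $\delta n$. Condition (2.2) removes the ambiguity $(f,g_j)\mapsto(f\circ\gamma^{-1},\gamma g_j)$. It is the inner constraint of geodesy, and for translations it says that the shifts sum to zero. Fixing one image instead would rotate and stretch the whole mosaic by the error made on that image.

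### 2.3 Regularity assumption on the scene

Put $r=(\omega-1/2)/4$.

**Definition 2.2** The class $\mathcal F(K,\mu)$ consists of the functions $f$ on $\mathbb R^d$ such that $\|f\|_{C^2}\le K$ and

$$\int_{B(y,r)}(v\cdot\nabla f)^2\ge\mu\,|v|_{y,1}^2\qquad\text{for all }y\in\mathbb R^d,\ v\in\mathfrak g .$$

This is a local form of the invertibility of the Gram matrix assumed in [5]. It says that each overlap has enough texture to be matched.

We fix $K,\mu>0$, and assume that some $f_0$ belongs to $\mathcal F(K',\mu')$ with $K'<K$ and $\mu'>\mu$. For $K$ large and $\mu$ small one may take $f_0(y)=\sum_k\cos y_k$. Indeed this function is periodic, and the functions $\sin y_k$ are linearly independent over the polynomials.

The level $\epsilon$ is determined exactly by the observations, so we treat it as known. The minimax risk is

$$\mathcal R(n,\epsilon)=\inf_{\hat x}\ \sup_{f\in\mathcal F(K,\mu),\ g\in\Theta_n(\delta)}\ \max_{j\in\Lambda}\ \mathbb E|\hat x_j-x_j|^2 .$$

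Randomization is allowed. By Jensen's inequality it does not change $\mathcal R$.

Throughout, $\delta\le\delta_0$, where $\delta_0$ is small and depends only on $(\mathfrak g,\omega,K,\mu)$. The sets $\Theta_n(\delta)$ increase with $\delta$, so we take $\delta=\delta_0$ in Sects. 3 and 4. Constants never depend on $n$, $\epsilon$, $f$ or $g$.

## 3 The estimation procedure

### 3.1 Matching two neighbouring images

Let $e=(i,j)$ be an edge of $\Lambda$ with midpoint $y_e$, and write $|\cdot|$ for $|\cdot|_{y_e,1}$. By (2.1), $g_i^{-1}g_j=\exp(u_e)$ with $|u_e|\le C_0\delta$.

The functions $v\cdot\nabla f$, for $|v|_{0,1}=1$ and $f\in\mathcal F(K,\mu)$, form a precompact subset of $L^2(B(0,r))$. We can therefore fix a finite vector $\varphi$ of orthonormal functions in $C_c^\infty(B(0,r))$ such that

$$\Big|\int\varphi\;(v\cdot\nabla f)\Big|\ge\tfrac12\sqrt\mu\,|v|_{0,1}\qquad\text{for all }v\in\mathfrak g,\ f\in\mathcal F(K,\mu). \tag{3.1}$$

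Let $\varphi_e=\varphi(\cdot-y_e)$. For $u\in\mathfrak g$ with $|u|\le2C_0\delta$, define

$$M_e(u)=\int\varphi_e(\exp(-u)\cdot y)\,\big|\det D_y(\exp(-u)\cdot y)\big|\,dY_i(y)-\int\varphi_e\,dY_j .$$

Its mean vanishes at $u=u_e$, whatever the scene.

By adding and subtracting a simulated white noise, split the data into independent copies $Y'$ and $Y''$ of level $\sqrt2\epsilon$. Let $M_e'$ and $M_e''$ be the corresponding processes. Let $\tilde u_e$ minimize $|M'_e|$ over $|u|\le C_0\delta$, and put $H_e=DM_e'(\tilde u_e)$.

Fix an integer $m\ge1$. Let $\zeta_e^{\rm obs}$ be the Taylor polynomial of degree $m$ of $h\mapsto M_e''(\tilde u_e+h)$ at $h=0$, identified with its vector of coefficients. Given $Y'$,

$$\zeta^{\rm obs}=(\zeta_e^{\rm obs})_e\sim N(\zeta^0,\Sigma),\qquad \Sigma\le C\epsilon^2\,\mathrm{Id}, \tag{3.2}$$

because each image is used by at most $2d$ edges. The matrix $\Sigma$ is known.

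For a *complex* polynomial $\zeta_e$, define $\hat u_e(\zeta_e)=\tilde u_e+h$, where $h\in\mathfrak g_{\mathbb C}$ is the solution of $H_e^T\zeta_e(h)=0$ with $|h|\le c_1$.

**Proposition 3.1** *There are constants $c_1,c_2,c,C>0$, which may depend on $m$, such that the following holds for small $\epsilon$. Outside an event determined by $Y'$ and of probability at most $Cn^de^{-c/\epsilon}$, there is a vector $\zeta^*$ such that, for all $e$:*

1. *$|\zeta_e^*-\zeta_e^0|\le C\epsilon^{(m+1)/2}$ and $\hat u_e(\zeta_e^*)=u_e$;*
2. *on the ball $|\zeta_e-\zeta^*_e|<c_2$, the map $\hat u_e$ is well defined and holomorphic, its derivative is bounded by $C$, and $|\hat u_e-u_e|\le\delta$.*

### 3.2 Charts

A *chart* of a lattice box $I$ is an element $X$ of $(\mathbb C^d)^I$. The chart $j\mapsto j$ is denoted by $\mathrm{id}$. Dot products are bilinear and norms are Hermitian. The norm $\|\cdot\|_2$ is not normalized. A dot above a letter denotes a tangent vector, or its image under a differential.

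**Lemma 3.1** *There are $\lambda_0,\lambda_1,C>0$, depending only on $\mathfrak g$, with the following property. Let $I$ be a box that lies in a cube of centre $y$ and side $s$, and contains a cube of side $s/2\ge q+1$. Let $X,X'$ be charts of $I$ within $\lambda s$ of $\mathrm{id}$ in sup norm, where $\lambda<\lambda_0$. Then the equations*

$$\sum_{j\in I}(\exp(w)\cdot X_j-X_j')\cdot v(j)=0,\qquad v\in\mathfrak g,$$

*have a unique solution $w\in\mathfrak g_{\mathbb C}$ with $|w|_{y,s}\le\lambda_1$. It is holomorphic in $(X,X')$, it is real for real charts, and*

$$|w|_{y,s}\le C\lambda,\qquad |\dot w|_{y,s}\le Cs^{-1-d/2}\big(\|\dot X\|_2+\|\dot X'\|_2\big).$$

We write $\mathrm{Fit}_I(X,X')=\exp(w)$. For a cube $Q$, the *normalization* of a chart is $\mathcal N_Q(X)=\mathrm{Fit}_Q(X,\mathrm{id})\cdot X$. Uniqueness and (F3) show that

$$\mathcal N_Q(\exp(w)\cdot X)=\mathcal N_Q(X) \tag{3.3}$$

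whenever $|w|_{y,s}$ and $\|X-\mathrm{id}\|_\infty/s$ are below a fixed constant.

Let $Q\subset\Lambda$ have even side $s\ge2q+2$ and centre $y$. Its *true chart* is $x^Q=\mathcal N_Q\big((x_j-x_y+y)_{j\in Q}\big)$. By (2.1) and Lemma 3.1,

$$x_j=\gamma_Q\cdot x_j^Q\quad(j\in Q),\qquad \gamma_Q=\tau_{x_y-y}\exp(w_Q),\qquad |w_Q|_{y,s}\le C\delta . \tag{3.4}$$

By (2.2) and (3.3), $x^\Lambda=x$.

Fix a power of two $s_0\ge2q+2$, and let $Q$ have side $s_0$. For each $j\in Q$, multiply the elements $\exp(\pm\hat u_e)$ along a fixed shortest path from $y$ to $j$, and apply the product to $j$. Let $X^Q(\zeta)$ be the normalization of the resulting chart. At $\zeta^*$ the product is $g_y^{-1}g_j$, so (3.3) gives $X^Q(\zeta^*)=x^Q$.

### 3.3 Gluing charts

Let $R\subset\Lambda$ be a cube of centre $c_R$ and side $S=bs$, where $b\ge2$ and $s\ge s_0$ are powers of two. Cover $R$ by cubes $Q_z$ of side $s$, spaced by $s/2$ and indexed by $z\in Z=\{0,\dots,2b-2\}^d$. Let $c_z$ be their centres. For each $j\in R$ fix $z(j)$ with $j\in Q_{z(j)}$.

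A family $(\gamma_z)$ in $G_{\mathbb C}$ is called *$\lambda$-admissible* if

$$\gamma_z=\tau_{p_z}\exp(w_z),\qquad |p_z|\le\lambda S,\qquad |w_z|_{c_z,s}\le\lambda .$$

Given charts $X^z$ of the cubes $Q_z$, we construct a chart $X^R$ in four steps.

**Step 1.** For each edge $e=(z,z')$ of $Z$, let $\hat h_e=\mathrm{Fit}_{Q_z\cap Q_{z'}}(X^{z'},X^z)$.

**Step 2.** Let $\tilde\gamma_z$ be the product of the $\hat h_e^{\pm1}$ along a fixed shortest path from $0$ to $z$. Put $r_e=\log(\tilde\gamma_z^{-1}\tilde\gamma_{z'}\hat h_e^{-1})$.

**Step 3.** Let $q_z$ be the holomorphic quadratic form on $\mathfrak g_{\mathbb C}$ that equals $|\cdot|^2_{c_z,s}$ on $\mathfrak g$. Let $(v_z)$, with $v_0=0$, be the critical point of

$$\sum_{e=(z,z')}q_z\big(r_e-v_z+(\hat h_e)_*v_{z'}\big).$$

This is a linear system. Put $\hat\gamma_z=\tilde\gamma_z\exp(v_z)$.

**Step 4.** Take the first $\sigma$, in a fixed dense sequence of $G_{\mathbb C}$, for which $(\sigma\hat\gamma_z)$ is $C_1\delta$-admissible. The constant $C_1$ depends only on $\mathfrak g$ and is specified in the Appendix. Put $X_j=\sigma\hat\gamma_{z(j)}\cdot X_j^{z(j)}$ and $X^R=\mathcal N_R(X)$.

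### 3.4 The estimator

Fix $\alpha>0$ and take $m\ge1+d/\alpha$. Let $A$ be the constant of Proposition 4.2 below. For large $n$, choose powers of two $s_0<s_1<\dots<s_{\ell_*}=n$ such that

$$s_{\ell+1}/s_\ell\le n^{\alpha/(2A)},\qquad \ell_*\le1+4A/\alpha .$$

Repeated gluing defines $X^Q(\zeta)$ for all cubes with these sides, and finally $X^\Lambda(\zeta)$.

Simulate $\zeta^{\rm sim}\sim N(0,\Sigma)$, independently of $Y''$ given $Y'$. The estimator $\hat x_j$ is the projection of

$$\operatorname{Re}X_j^\Lambda\big(\zeta^{\rm obs}+\mathrm i\,\zeta^{\rm sim}\big) \tag{3.5}$$

onto the closed ball $B(j,dn)$, which contains $x_j$. If some step is undefined, we set $\hat x_j=j$.

## 4 Rate of convergence of the estimator

The order $\kappa$ enters through the following inequality of Korn–Poincaré type. Its proof adapts two classical tools: coercive estimates for overdetermined systems [12,16], and chains of balls (see e.g. [7]).

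**Proposition 4.1** *Let $Z=\{0,\dots,L\}^d$ with $L\ge2$, and let $y_z=\Phi(z)$, where $\Phi:\mathbb R^d\to\mathbb R^d$ and $\mathrm{Lip}(\Phi-\mathrm{id})\le1/2$. For $a\in\mathfrak g_{\mathbb C}^Z$ put $\mathcal E(a)=\sum_{z\sim z'}|a_z-a_{z'}|^2_{y_z,1}$. Then there is $v\in\mathfrak g_{\mathbb C}$ such that*

$$\sum_z|a_z-v|_{y_z,1}^2\le CL^{2\kappa}\mathcal E(a),\qquad \max_z|a_z-v|_{y_z,1}^2\le C\rho(L)\,\mathcal E(a),$$

*where $C$ depends only on $\mathfrak g$.*

It gives sharp bounds for the differential of one gluing step.

**Proposition 4.2** *There are constants $A$ and $C$, independent of $b$, $s$ and $\alpha$, with the following property. On the set $\max_z\|X^z-x^{Q_z}\|_\infty<b^{-A}s$, the map $(X^z)\mapsto X^R$ is well defined and holomorphic, and it sends $(x^{Q_z})$ to $x^R$. With $N^2=\sum_z\|\dot X^z\|_2^2$, its differential at every point of this set satisfies*

$$\|\dot X^R\|_2\le Cb^\kappa N,\qquad \|\dot X^R\|_\infty\le C\max_z\|\dot X^z\|_\infty+C\rho(b)^{1/2}s^{-d/2}N .$$

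The domain in Proposition 4.2 shrinks like a power of $b$. This is why we use several scales instead of gluing the whole mosaic at once. We now obtain the upper bound.

**Theorem 4.1** *Let $d\ge1$ and $\alpha>0$, and make the assumptions of Sect. 2. There are constants $C$ and $n_0$ such that, for $n\ge n_0$ and $\epsilon\le n^{-\nu-\alpha}$, the estimator of Sect. 3.4 satisfies*

$$\sup_{f\in\mathcal F(K,\mu),\ g\in\Theta_n(\delta)}\ \max_{j\in\Lambda}\ \mathbb E|\hat x_j-x_j|^2\le C\epsilon^2\rho(n).$$

## 5 Optimality of the estimator

### 5.1 The lower bound

The flow of a field in $\mathfrak g_\kappa^+\setminus\mathfrak g_\kappa$ does not belong to $G$, but near each point it agrees with an element of $G$ up to order $\kappa-1$. Warping the scene by this flow bends the mosaic while hardly changing any single image.

**Theorem 5.1** *Let $\alpha>0$ and $0<\delta\le\delta_0$, and make the assumptions of Sect. 2. Exclude the case $d=2\kappa\ge4$, which cannot occur when $d\le3$. There are constants $c,C>0$ and $n_0$ such that, for $n\ge n_0$ and $\epsilon\le n^{-\nu-\alpha}$,*

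$$c\,\epsilon^2\rho(n)\le\mathcal R(n,\epsilon)\le C\epsilon^2\rho(n).$$

*In the excluded case, $c\epsilon^2\le\mathcal R(n,\epsilon)\le C\epsilon^2\log n$.*

When $\nu>0$, this exponent cannot be lowered. Indeed $\epsilon^2\rho(n)=(\epsilon n^\nu)^2n^2$, while the trivial estimator $\hat x_j=j$ has risk $O(n^2)$.

### 5.2 The special case of affine groups

**Corollary 5.1** *Let $G$ consist of affine maps, let $d\in\{2,3\}$, and let $\epsilon\le n^{-\alpha}$ under the other conditions of Theorem 5.1. If $\mathfrak g_2^+=0$, then $\mathcal R\asymp\epsilon^2\log n$ for $d=2$ and $\mathcal R\asymp\epsilon^2$ for $d=3$. Otherwise $\mathcal R\asymp\epsilon^2n^{4-d}$.*

Indeed $\kappa\le q+1\le2$, and $\kappa=2$ exactly when $\mathfrak g_2^+\neq0$. So no intermediate rate occurs among affine groups.

For translations, $\mathfrak g_2^+=0$ is immediate. For rigid motions and $v\in\mathfrak g_2^+$, the tensor $\partial_i\partial_kv_l$ is symmetric in $(i,k)$ and skew in $(k,l)$, hence zero. For translations and zooms it equals $c_i\delta_{kl}$, and symmetry in $(i,k)$ forces $c=0$. For any affine group containing the similarities, $\mathfrak g_2^+$ contains the fields $2(c\cdot y)y-|y|^2c$.

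### 5.3 The projective and Möbius groups

For homographies with $d\ge2$, one has $\mathfrak g_1=\mathcal P_1$ and $\mathfrak g_2=\{(c\cdot y)y\}\ne\mathcal P_2=\mathfrak g_2^+$. If $v\in\mathfrak g_3^+$, Euler's identity gives $v=P(y)y$ with $P$ quadratic. Each $\partial_iv=(\partial_iP)y+Pe_i$ must be parallel to $y$, so $P=0$. Hence $\kappa=2$.

The planar Möbius algebra consists of the complex polynomials of degree at most two. Here $z^3\in\mathfrak g_3^+$, so $\kappa=3$. For $d=3$ and $k\ge2$, the elements of $\mathfrak g_k^+$ are conformal fields, and by Liouville's theorem they belong to the Möbius algebra. Hence $\kappa=1$.

In particular the risk is not monotone in the group. In dimension three the Möbius group contains the similarities and has a smaller risk, because the slow modes of a similarity mosaic are global Möbius fields, which (2.2) then removes.

## 6 Some open problems

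Our constants depend on $\alpha$, so the results do not cover a fixed noise level. We have not determined the sharp constants, nor closed the logarithmic gap for $d=2\kappa\ge4$. Irregular layouts, scenes with untextured regions and curved spaces such as the sphere are also outside the present model.

## Appendix

**Proof of Proposition 3.1** Let $F_j=f\circ g_j$. A change of variables shows that the mean of $M_e(u)$ is

$$\bar M_e(u)=\int\varphi_e(y)\big[F_i(\exp(u)\cdot y)-F_j(y)\big]dy .$$

Hence $\bar M_e(u_e)=0$. On $\Omega_i$ the map $g_i$ is a translation up to $O(\delta)$ in $C^1$. Therefore

$$D\bar M_e(u)v=\int\varphi_e(y)\,v(y)\cdot\nabla f(y+x_i-i)\,dy+O(\delta|v|).$$

The class $\mathcal F(K,\mu)$ is translation invariant. For small $\delta$, (3.1) thus gives

$$|D\bar M_e(u)v|\ge c|v|,\qquad |\bar M_e(u)|\ge c|u-u_e| .$$

In the definition of $M_e$, all derivatives in $u$ fall on a smooth test function. So $\bar M_e$ has bounded derivatives of every order, and the derivatives of $(M_e'-\bar M_e)/\epsilon$ have bounded variances. By Sobolev embedding and Gaussian concentration, $\|M_e'-\bar M_e\|_{C^1}\le\sqrt\epsilon$ for all $e$, outside an event of probability $Cn^de^{-c/\epsilon}$. In that case

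$$|\tilde u_e-u_e|\le C\sqrt\epsilon,\qquad \|H_e-D\bar M_e(\tilde u_e)\|\le\sqrt\epsilon .$$

The vector $\zeta_e^0$ is the Taylor polynomial of $\bar M_e$ at $\tilde u_e$. Define $\zeta_e^*(h)=\zeta_e^0(h)-\zeta_e^0(u_e-\tilde u_e)$. This polynomial vanishes at $u_e-\tilde u_e$, and Taylor's formula gives $|\zeta^*_e-\zeta_e^0|\le C\epsilon^{(m+1)/2}$.

For $|h|\le c_1$ and $|\zeta_e-\zeta_e^*|<c_2$, the Jacobian of $h\mapsto H_e^T\zeta_e(h)$ is within $C(\sqrt\epsilon+c_1+c_2)$ of the uniformly positive definite matrix $D\bar M_e(\tilde u_e)^TD\bar M_e(\tilde u_e)$. Choose $c_1$ small, and then $c_2$ small. The contraction principle and the holomorphic implicit function theorem give the remaining claims. □

**Proof of Lemma 3.1** Rescale so that $y=0$ and $s=1$, and divide the equations by $|I|$. At $w=0$ their left side is $O(\lambda)$. For $|w|\le\lambda_1$, its derivative in $w$ is within $O(\lambda_0+\lambda_1)$ of the Gram matrix of $\mathfrak g$ on $I$. By (F2) this matrix is uniformly positive definite. The contraction principle applies if first $\lambda_1$ and then $\lambda_0$ are chosen small. Implicit differentiation and the Cauchy–Schwarz inequality give the bound on $\dot w$. □

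**Proof of Proposition 4.1** By linearity we may take $a$ real. We may also assume that $L$ is large, since the result is clear for bounded $L$.

*An inequality on balls.* For a smooth field $U$, let $T_kU(y)\in\mathcal P_k$ be the term of degree $k$ in its Taylor expansion at $y$. Let $\mathcal D_kU(y)$ be the class of $T_kU(y)$ in $\mathcal P_k/\mathfrak g_k$. Then $\mathcal D_k$ is a homogeneous operator of order $k$ with constant coefficients, and it annihilates $\mathfrak g$.

The $i$th partial derivative of the polynomial $T_kU(y)$ equals $\partial_{y_i}T_{k-1}U(y)$. For $k>\kappa$, the map

$$\mathcal P_k/\mathfrak g_k\to(\mathcal P_{k-1}/\mathfrak g_{k-1})^d,\qquad v\mapsto(\partial_iv)_i,$$

is injective, because $\mathfrak g_k^+=\mathfrak g_k$. So for $k>\kappa$, $\mathcal D_kU$ is a fixed linear function of $\nabla\mathcal D_{k-1}U$. Since $\mathfrak g_{q+1}=0$, it follows that $\nabla^{q+1}U$ is a linear function of $\nabla^{q+1-\kappa}\mathcal D_\kappa U$.

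Nečas's inequality [12] states that, on a ball and for each integer $l\ge1$,

$$\|U\|_{L^2}\le C\big(\|U\|_{H^{-l}}+\|\nabla^lU\|_{H^{-l}}\big).$$

Put $E_U=\sum_{k=1}^\kappa|\mathcal D_kU|$. Taking $l=q+1$, we obtain on the unit ball

$$\|U\|_{L^2}\le C\big(\|U\|_{H^{-q-1}}+\|E_U\|_{L^2}\big).$$

The first term on the right can be dropped when $U\perp\mathfrak g$. Otherwise there would be fields $U_l\perp\mathfrak g$ of norm one with $\|E_{U_l}\|_{L^2}\to0$. A subsequence converges in $H^{-q-1}$, and hence in $L^2$ by the last inequality. Its limit is annihilated by $\mathcal D_k$ for $k\le\kappa$, and therefore for all $k$. It thus belongs to $\mathfrak g$, which is a contradiction. After scaling, every ball $B$ of radius $\varrho\ge c$ satisfies

$$\operatorname{dist}_{L^2(B)}(U,\mathfrak g)\le C\varrho^\kappa\|E_U\|_{L^2(B)}. \tag{A.1}$$

*Interpolation.* Let $\mathcal U=\Phi([0,L]^d)$. Take a smooth partition of unity $(\chi_z)$ on $\mathcal U$, with $\chi_z$ supported in $B(y_z,C)$ and with uniformly bounded derivatives. Put $U=\sum_z\chi_za_z$.

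Let $\mathcal E_z$ be the part of $\mathcal E(a)$ that comes from the edges within a fixed, large enough distance of $z$. We have $U-a_z=\sum_{z'}\chi_{z'}(a_{z'}-a_z)$ and $\mathcal D_ka_z=0$. Hence

$$|U-a_z|+E_U\le C\mathcal E_z^{1/2}\quad\text{on }\mathcal U\cap B(y_z,C),\qquad \int_{\mathcal U}E_U^2\le C\mathcal E(a). \tag{A.2}$$

*Chains of balls.* Join $z$ by a segment to a point of $[L/4,3L/4]^d$ at distance at least $L/4$ from $z$. Continue by a segment to the centre of the cube. The point at arc length $t$ on this path lies at distance at least $ct$ from the boundary.

Take $\vartheta>1$ close to $1$. Around the image under $\Phi$ of the point at arc length $\vartheta^i$, place a ball $B_i$ of radius $c'\vartheta^i$, with $c'$ small. End the chain with a ball of radius $\asymp L$, independent of $z$, around the image of the centre. Since $\Phi$ is a bi-Lipschitz homeomorphism:

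- $B_i\subset\mathcal U\cap B(y_z,C\vartheta^i)$;
- $B_i\cap B_{i+1}$ contains a ball of radius $c\vartheta^i$;
- the balls of one chain have bounded overlap.

The last property holds because along the first segment $B_i$ lies at distance $\asymp\vartheta^i$ from $y_z$, while the second segment carries a bounded number of balls.

Let $v_i$ be the $L^2(B_i)$ projection of $U$ on $\mathfrak g$, and let $v$ be the last of these, which does not depend on $z$. Apply (A.1) on $B_i$ and $B_{i+1}$, and use the equivalence of norms for the polynomial $v_i-v_{i+1}$. Together with (A.2), this gives

$$|a_z-v|_{y_z,1}\le C\mathcal E_z^{1/2}+C\sum_{i:\ \vartheta^i\le CL}\vartheta^{i(\kappa-d/2)}\|E_U\|_{L^2(B_i\cup B_{i+1})}.$$

The bound on the maximum follows from the Cauchy–Schwarz inequality, bounded overlap and $\sum_i\vartheta^{i(2\kappa-d)}\le C\rho(L)$.

Each point belongs to at most $C\vartheta^{id}$ of the balls $B(y_z,C\vartheta^i)$. So the $i$th term has norm at most $C\vartheta^{i\kappa}\mathcal E(a)^{1/2}$ in $\ell^2(Z)$. Summing over $i$ gives the other bound. □

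The next lemma will show that the choice made in Step 4 does not affect the output.

**Lemma A.1** *If $(\gamma_z)$ and $(\sigma\gamma_z)$ are both $\lambda$-admissible and $\lambda$ is small, then $\sigma=\exp(w)$ with $|w|_{c_R,S}\le C\lambda$.*

*Proof* For every $z$ we can write

$$\sigma=\tau_{p'_z}\exp(w''_z)\tau_{-p_z},\qquad |p_z|,|p_z'|\le\lambda S,\qquad |w_z''|_{c_z,s}\le C\lambda .$$

So $\sigma$ is defined near the points $\bar y_j=j+p_{z(j)}$, $j\in R$. It moves them by $O(\lambda S)$, and its Jacobian there is $\mathrm{Id}+O(\lambda)$. For $v\in\tilde{\mathfrak g}$ with $|v|_{c_R,S}\le1$, we get

$$(\sigma_*v-v)(\sigma\cdot\bar y_j)=D\sigma(\bar y_j)v(\bar y_j)-v(\sigma\cdot\bar y_j)=O(\lambda S).$$

By (F2), $\sigma_*=\mathrm{Id}+O(\lambda)$ in the operator norm associated with $|\cdot|_{c_R,S}$.

Fix $z$. The same estimate holds for $\tau_{p_z}$ and $\tau_{p'_z}$, and hence for $\exp(w_z'')$. The logarithmic series of this last operator converges to the generator associated with $w_z''$, because $|w''_z|_{c_z,s}$ is small. Estimated in the norm at $(c_R,S)$, the same series is $O(\lambda)$. Faithfulness and scale invariance give $|w_z''|_{c_R,S}\le C\lambda$, and (F3) concludes. □

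**Proof of Proposition 4.2**

*The true configuration.* Put $\gamma_z=\gamma_R^{-1}\gamma_{Q_z}$, so that $x_j^R=\gamma_z\cdot x_j^{Q_z}$. By (2.1) and (3.4), $\gamma_z=\exp(-w_R)\tau_p\exp(w_{Q_z})$ with $|p|\le C\delta S$. By (F3) and (F4), there is a constant $C_1$ such that the real family $\gamma_z=\tau_{p_z}\exp(w_z)$ is $(C_1\delta/2)$-admissible. This is the constant used in Step 4.

For $e=(z,z')$ let $h_e=\gamma_z^{-1}\gamma_{z'}=\gamma_{Q_z}^{-1}\gamma_{Q_{z'}}$. By (2.1) and (3.4), it is the exponential of a field of norm $O(\delta)$ at $(c_z,s)$. It maps $x^{Q_{z'}}$ to $x^{Q_z}$ on the overlap. So Step 1 returns $h_e$ on the true charts.

Moreover $\tau_{p_{z'}-p_z}=\exp(w_z)h_e\exp(-w_{z'})$, which gives $|p_z-p_{z'}|\le C\delta s$. By Kirszbraun's theorem, Proposition 4.1 applies to the points $y_z=c_z+p_z$, measured in units of $s/2$. Note also that

$$|(\gamma_z^{-1})_*v|_{c_z,s}\asymp|v|_{y_z,s}. \tag{A.3}$$

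*Holomorphy.* Write $\hat h_e=\exp(\xi_e)h_e$, and measure $\xi_e$ in the norm $|\cdot|_{c_z,s}$. By Lemma 3.1,

$$|\xi_e|\le Cb^{-A},\qquad \|\dot\xi\|_2\le Cs^{-1-d/2}N. \tag{A.4}$$

Steps 2 and 3 depend on the charts only through $\xi$. In the next paragraph the exponents $C$ do not depend on $A$.

By (F1), the norms $|\cdot|_{y,s}$ with $|y-c_R|\le CS$ are equivalent up to a factor $b^C$, and $(\gamma_z^{\pm1})_*$ has norm at most $b^C$ in each of them. Hence $\gamma_0\tilde\gamma_z\gamma_z^{-1}$ and $\tilde\gamma_z^{-1}\tilde\gamma_{z'}\hat h_e^{-1}$ are products of $O(b)$ exponentials of size at most $b^C\max|\xi_e|$. At $\xi=0$ the matrix of the system in Step 3 is real, and it is bounded below by $b^{-C}$. This follows by summing the differences of $(\gamma_z)_*v_z$ along paths from $0$. For other values of $\xi$, this matrix changes by at most $b^C\max|\xi_e|$. Using (F3), we conclude that

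$$\gamma_0\hat\gamma_z=\exp(a_z(\xi))\,\gamma_z ,$$

where $a_z$ is holomorphic and bounded on a polydisc $\max|\xi_e|<b^{-C}$, and $a_z(0)=0$.

For $A$ large, the family $(\gamma_0\hat\gamma_z)$ is therefore $(3C_1\delta/4)$-admissible, so Step 4 finds some $\sigma$. By Lemma A.1 and (3.3), all admissible choices of $\sigma$ give the same $X^R$. We may thus compute with $\sigma=\gamma_0$, that is, with

$$X_j=\exp(a_z)\gamma_z\cdot X_j^z,\qquad z=z(j).$$

This shows that the gluing map is holomorphic and sends the true charts to $x^R$.

*The differential.* Let $\mathsf a_z\in\mathfrak g_{\mathbb C}$ be the derivative of $\exp(a_z)$ in the direction $\dot\xi$, multiplied on the right by $\exp(-a_z)$. At $\xi=0$, the derivative of the argument of $q_z$ in Step 3 is

$$(\gamma_z^{-1})_*(\mathsf a_{z'}-\mathsf a_z)-\dot\xi_e .$$

The normal equations then say that $\big((\gamma_z^{-1})_*(\mathsf a_{z'}-\mathsf a_z)\big)_e$ is the orthogonal projection of $\dot\xi$ onto the complexification of a real subspace. By (A.3),

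$$\sum_{z\sim z'}|\mathsf a_z-\mathsf a_{z'}|^2_{y_z,s}\le C\|\dot\xi\|_2^2. \tag{A.5}$$

The operator $\dot\xi\mapsto\mathsf a$ is holomorphic in $\xi$ and bounded by $b^C$ on a polydisc of radius $b^{-C}$. For $A$ large, Cauchy's estimates show that on the set $|\xi_e|\le Cb^{-A}$ it differs from its value at $0$ by at most $1$ in $\ell^2$ operator norm. So (A.5) holds on the whole of this set. Proposition 4.1 and (A.4) now give $v\in\mathfrak g_{\mathbb C}$ such that

$$\sum_z|\mathsf a_z-v|_{y_z,s}^2\le Cb^{2\kappa}s^{-2-d}N^2,\qquad \max_z|\mathsf a_z-v|_{y_z,s}^2\le C\rho(b)s^{-2-d}N^2 .$$

Since $|X_j-y_{z(j)}|\le Cs$, we can write $\dot X_j=v(X_j)+V_j$, with

$$|V_j|\le C|\dot X^z_j|+Cs|\mathsf a_z-v|_{y_z,s},\qquad z=z(j).$$

Hence $V$ satisfies the two bounds claimed for $\dot X^R$. By (3.3), the differential of $\mathcal N_R$ annihilates $(v(X_j))_j$. Lemma 3.1 therefore gives

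$$|\dot X_j^R|\le C|V_j|+CS^{-d/2}\|V\|_2 .$$

The result follows, because $b^{2\kappa-d}\le C\rho(b)$. □

**Proof of Theorem 4.1** Put $\eta=\epsilon n^\nu\le n^{-\alpha}$. By (1.2),

$$\epsilon^2\rho(s)\le C\eta^2s^2\qquad\text{for }s_0\le s\le n. \tag{A.6}$$

We condition on $Y'$, outside the exceptional event of Proposition 3.1. The choice of $m$ gives $\|\zeta^0-\zeta^*\|_2^2\le Cn^d\epsilon^{m+1}\le C\epsilon^2$.

*The domain of holomorphy.* Let $\mathcal O$ be the set of complex $\zeta$ such that

$$|\zeta_e-\zeta_e^*|<c_2,\qquad \|X^Q(\zeta)-x^Q\|_\infty<n^{-\alpha/2}s_\ell \tag{A.7}$$

for all edges $e$ and, successively for $\ell=0,\dots,\ell_*$, for all cubes $Q\subset\Lambda$ of side $s_\ell$. We have $(s_{\ell+1}/s_\ell)^{-A}\ge n^{-\alpha/2}$. So the conditions at one level allow Proposition 4.2 to be applied at the next. It follows that $\mathcal O$ is open, that each $X^Q$ is holomorphic on $\mathcal O$, and that $X^Q(\zeta^*)=x^Q$.

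Let $\|\dot\zeta\|_Q$ be the $\ell^2$ norm of $\dot\zeta$ over the edges of $Q$. We claim that on $\mathcal O$, for $Q$ of side $s$,

$$\|\dot X^Q\|_2\le Cs^\kappa\|\dot\zeta\|_Q,\qquad \|\dot X^Q\|_\infty\le C\rho(s)^{1/2}\|\dot\zeta\|_Q . \tag{A.8}$$

At level $0$ this follows from Proposition 3.1 and Lemma 3.1. Suppose that it holds at scale $s$. The cubes $Q_z$ have bounded overlap, so $N\le Cs^\kappa\|\dot\zeta\|_R$. Proposition 4.2 and the inequality $\rho(s)+\rho(b)s^{2\kappa-d}\le2\rho(bs)$ give (A.8) at scale $bs$. The constant grows by a fixed factor at each level, and the number of levels is bounded.

*The martingale argument.* Let $\mathbf B$ and $\mathbf B'$ be independent standard Brownian motions, and put

$$\zeta_t=\zeta^*+t(\zeta^0-\zeta^*)+\Sigma^{1/2}(\mathbf B_t+\mathrm i\,\mathbf B_t').$$

Then $\zeta_1$ has the conditional law of the argument in (3.5). Let $T$ be the first time at which a left side in (A.7) reaches half of its right side, with $T=1$ if this does not happen before time $1$. By continuity, applied level by level, $\zeta_t\in\mathcal O$ for $t\le T$.

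The complex bilinear covariation of $\zeta_t$ is $t(\Sigma-\Sigma)=0$. So Itô's formula for a holomorphic function has no second order term:

$$X_j^Q(\zeta_T)-x_j^Q=\int_0^TDX_j^Q(\zeta_t)(\zeta^0-\zeta^*)\,dt+\int_0^TDX_j^Q(\zeta_t)\,\Sigma^{1/2}(d\mathbf B_t+\mathrm i\,d\mathbf B'_t).$$

By (A.8) and (3.2), the first integral is at most $C\epsilon\rho(s)^{1/2}$. The real and imaginary components of the second have quadratic variation at most $C\epsilon^2\rho(s)$. In particular,

$$\mathbb E|X_j^\Lambda(\zeta_T)-x_j|^2\le C\epsilon^2\rho(n). \tag{A.9}$$

A continuous martingale that starts at $0$ and has quadratic variation at most $V$ reaches the level $\lambda$ with probability at most $e^{-\lambda^2/(2V)}$. The stopping threshold at scale $s$ is at least $\eta^{1/2}s/2$. By (A.6), each $X_j^Q$ reaches it with probability at most $Ce^{-c/\eta}$. The same bound holds for the conditions on the $\zeta_e$. There are $O(n^{2d})$ conditions in all, so

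$$\mathbb P(T<1)\le Cn^{2d}e^{-c/\eta}.$$

Taking real parts and projecting do not increase the error, and $|\hat x_j-x_j|\le2dn$ always. We combine this with (A.9) and add the exceptional event of Proposition 3.1, to obtain

$$\mathbb E|\hat x_j-x_j|^2\le C\epsilon^2\rho(n)+Cn^{2d+2}e^{-c/\eta}.$$

Since $n\le\eta^{-1/\alpha}$ and $\epsilon\ge\eta^{1+\nu/\alpha}$, the last term is at most $C\epsilon^2$. □

**Proof of Theorem 5.1** Only the lower bounds remain to be proved. Put the origin at the centre of $\Lambda$. We compare the parameter $f=f_0$, $g_j=\mathrm{id}$ with one alternative $(f,g)$. The Kullback–Leibler divergence between the two is

$$\mathrm{KL}=\frac1{2\epsilon^2}\sum_j\|f\circ g_j-f_0\|^2_{L^2(\Omega_j)}.$$

If $\mathrm{KL}\le1$, the two-point method [18, Chap. 2] gives $\mathcal R\ge c\max_j|x_j-j|^2$.

The alternative scene will be $f=f_0\circ\Psi^{-1}$, for a diffeomorphism $\Psi$ of $\mathbb R^d$. It belongs to $\mathcal F(K,\mu)$ as soon as $\nabla\Psi-\mathrm{Id}$ and $\nabla^2\Psi$ are uniformly small. Indeed $\Psi^{-1}$ is then $C^2$-close to a translation on each unit ball, and $K'<K$, $\mu'>\mu$. Below, $c_0$ is a small constant, and $\chi$ is a smooth cutoff at scale $n$ that equals $1$ on $B(0,2dn)$.

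*The case $2\kappa>d$.* Take $v\in\mathfrak g_\kappa^+\setminus\mathfrak g_\kappa$, and let $\Phi_t$ be its flow. Put

$$t_*=c_0\epsilon n^{-d/2},\qquad \lambda=t_*n^{\kappa-1}\le c_0 .$$

For $t\le t_*$ the flow exists on $B(0,Cn)$. There $\Phi_t-\mathrm{id}$ has $k$th derivatives $O(\lambda n^{1-k})$.

For $p\in\mathbb R^d$, the field $v_p=v-v(\cdot-p)$ is a combination of derivatives of $v$ of order at least one. It therefore belongs to $\mathfrak g$. Let $k_j(t)\in G$ be the flow of the time-dependent field $v_{\Phi_t(j)}$. Since $v_p(p)=v(p)$, we have $k_j(t)\cdot j=\Phi_t(j)$.

The element $\tau_{j-\Phi_t(j)}k_j(t)$ is the flow of

$$y\mapsto v(y-j+p)-v(y-j)-v(p),\qquad p=\Phi_t(j).$$

This field lies in $\mathfrak g$, vanishes at $j$, and has norm $O(n^{\kappa-1})$ at $(j,1)$. Hence

$$k_j(t)=\tau_{\Phi_t(j)-j}\exp(w'),\qquad w'(j)=0,\qquad |w'|_{j,1}\le C\lambda .$$

In particular, for $y\in\Omega_j$ the point $k_j(t)\cdot y$ stays within a bounded distance of $p=\Phi_t(j)$, and there $|v-v_p|\le C$. The Lipschitz constant of $v$ is $O(n^{\kappa-1})$, so Gronwall's lemma gives

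$$|k_j(t_*)\cdot y-\Phi_{t_*}(y)|\le Ct_*\qquad\text{for }y\in\Omega_j. \tag{A.10}$$

Let $\gamma=\exp(w)=\mathrm{Fit}_\Lambda(\Phi_{t_*},\mathrm{id})$, so that $|w|_{0,n}\le C\lambda$. Put

$$g_j=\gamma k_j(t_*),\qquad \Psi=\mathrm{id}+\chi\,(\gamma\circ\Phi_{t_*}-\mathrm{id}).$$

Then $x_j=\Psi(j)$, and (2.2) holds. For small $c_0$, (F3) and (F4) give (2.1), and $f\in\mathcal F(K,\mu)$.

By (A.10), $f(g_j\cdot y)=f_0(y)+O(t_*)$ on $\Omega_j$. Thus $\mathrm{KL}\le Cn^dt_*^2/\epsilon^2=Cc_0^2$. On the other hand,

$$x_j-j=t_*v(j)+w(j)+O(\lambda^2n).$$

Since $v\notin\mathfrak g_\kappa$, the terms of degree $\kappa$ show that $|t_*v+w|_{0,n}\ge c\lambda$. By (F2), for small $c_0$,

$$\max_j|x_j-j|\ge c\lambda n=cc_0\,\epsilon\,n^{\kappa-d/2}.$$

*The case $2\kappa\le d$.* Translations suffice here. Given a smooth field $U_0$, let $w$ be its $\ell^2(\Lambda)$ projection on $\mathfrak g$. By (F2),

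$$n|w|_{0,n}\le Cn^{-d/2}\|U_0\|_{\ell^2(\Lambda)}.$$

Put $U=\chi\,(U_0-w)$, $\Psi=\mathrm{id}+U$ and $g_j=\tau_{U(j)}$. Then (2.2) holds. Moreover $f(g_j\cdot y)-f_0(y)=f(y+U(j))-f(y+U(y))$, so that

$$\mathrm{KL}\le C\epsilon^{-2}\sum_j\sup_{\Omega_j}|\nabla U|^2 .$$

In any dimension, take $U_0=c_0\epsilon\psi e_1$, where $\psi$ is a bump supported in $B(0,1/2)$ with $\psi(0)=1$. Then $n|w|_{0,n}\le Cc_0\epsilon n^{-d/2}$. It follows that $\mathrm{KL}\le Cc_0^2$ and $|U(0)|\ge c_0\epsilon/2$ for large $n$.

For $d=2$, take instead

$$U_0(y)=\frac{c_0\epsilon}{\sqrt{\log n}}\,\log\frac{n^2}{1+|y|^2}\;e_1 .$$

Then $n|w|_{0,n}\le Cc_0\epsilon/\sqrt{\log n}$ and $\sum_j\sup_{\Omega_j}|\nabla U_0|^2\le Cc_0^2\epsilon^2$. It follows that $\mathrm{KL}\le Cc_0^2$ and $|U(0)|\ge c_0\epsilon\sqrt{\log n}$ for large $n$.

In both constructions $\nabla U$ and $\nabla^2U$ are $O(c_0\epsilon)$, so the alternative belongs to the parameter set. This proves the remaining lower bounds. □

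## References

1. Abbe, E., Massoulié, L., Montanari, A., Sly, A., Srivastava, N.: Group synchronization on grids. arXiv:1706.08561 (2017)
2. Aguerrebere, C., Delbracio, M., Bartesaghi, A., Sapiro, G.: Fundamental limits in multi-image alignment. arXiv:1602.01541 (2016)
3. Ackermann, F.: On the theoretical accuracy of planimetric block triangulation. Photogrammetria **21** (1966)
4. Barooah, P., Hespanha, J.P.: Error scaling laws for linear optimal estimation from relative measurements. IEEE Trans. Inf. Theory **55** (2009)
5. Bigot, J., Loubes, J.-M., Vimond, M.: Semiparametric estimation of shifts on compact Lie groups for image registration. Probab. Theory Relat. Fields **152**, 425–473 (2012)
6. Boumal, N., Singer, A., Absil, P.-A., Blondel, V.D.: Cramér–Rao bounds for synchronization of rotations. Inf. Inference **3** (2014)
7. Diening, L., Růžička, M., Schumacher, K.: A decomposition technique for John domains. Ann. Acad. Sci. Fenn. Math. **35** (2010)
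8. Ebner, H.: Die theoretische Lagegenauigkeit ausgeglichener Blöcke mit bis zu 10000 unabhängigen Modellen. Bildmessung und Luftbildwesen **38**, 225–231 (1970)
9. Gamboa, F., Loubes, J.-M., Maza, E.: Semi-parametric estimation of shifts. Electron. J. Stat. **1**, 616–640 (2007)
10. Gyer, M.S., Kenefick, J.F.: Propagation of error in blocks. Photogramm. Eng. **36**, 967–973 (1970)
11. Meissl, P.: A theoretical random-error propagation law for Anblock-networks with constrained boundary. Österr. Z. Vermessungswesen **60** (1972)
12. Nečas, J.: Sur les normes équivalentes dans $W_p^{(k)}(\Omega)$ et sur la coercivité des formes formellement positives. In: Équations aux dérivées partielles. Presses de l'Université de Montréal (1966)
13. Neyman, J., Scott, E.L.: Consistent estimates based on partially consistent observations. Econometrica **16**, 1–32 (1948)
14. Pires, B.E., Aguiar, P.M.Q.: Maximum likelihood mosaics. arXiv:1010.3947 (2010)
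15. Singer, I.M., Sternberg, S.: The infinite groups of Lie and Cartan, Part I. J. Anal. Math. **15**, 1–114 (1965)
16. Smith, K.T.: Formulas to represent functions by their derivatives. Math. Ann. **188**, 53–77 (1970)
17. Stefanski, L.A.: Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Commun. Stat. Theory Methods **18**, 4335–4358 (1989)
18. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)
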